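# The Generalization Cost of Importance Sampling of Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling training examples in proportion to their gradient norms minimizes the variance of stochastic gradient descent (SGD), and many low-cost methods imitate this rule. We determine its effect on the population risk for convex, Lipschitz, $L$-smooth losses. After $T$ steps of size $\eta\le 1/L$, it adds a term $\min\{\sqrt{\eta^3LT},\eta^3L^2T\}$ to the risk bound of uniform sampling, and we prove a matching lower bound. In particular, the variance-optimal sampler can have constant excess risk where uniform sampling has excess risk $\tilde O(n^{-1/2})$. Even with the best stepsize, it needs $\tilde\Theta(nL)$ steps to reach the accuracy that uniform sampling reaches in $n$ steps, for $1\le L\le\sqrt n$. The lower bound also holds for stale gradient norms. We then give an adaptive sampler with $O(n)$ extra memory that keeps the variance reduction up to a constant factor and has the generalization bound of uniform sampling.**

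## I. Introduction

A learning algorithm is usually run on the empirical risk

$$F(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w),\qquad f_i=f(\cdot\,;z_i),\tag{1}$$

of $n$ independent examples, but it is judged by the population risk $R(\mathbf w)=\mathbb E_z f(\mathbf w;z)$. SGD with importance sampling draws an index $i_k$ from a distribution $\boldsymbol p^k$ and sets

$$\mathbf w_{k+1}=\mathbf w_k-\eta\mathbf g_k,\qquad \mathbf g_k=\frac{\nabla f_{i_k}(\mathbf w_k)}{np^k_{i_k}}.\tag{2}$$

The variance of $\mathbf g_k$ is smallest [15] when

$$p_i^k\propto\|\nabla f_i(\mathbf w_k)\|.\tag{3}$$

Much work has gone into approximating (3) cheaply. The method SGD-AIS of Liu, Wang, Li and So [9] stores the last observed gradient norm of each example and mixes the resulting distribution with the uniform one. They prove that this lowers the variance and improves the convergence bounds for $F$. Their evidence on test error is experimental.

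Does a lower variance also lead to faster learning? For uniform sampling, $F$ and $R$ are linked by algorithmic stability [5]. That argument gives two runs on neighboring datasets the same indices, and it uses the nonexpansiveness of each step. Under (3), the two runs have different index distributions, and a reweighted step can be expansive.

In this paper, we show that the resulting loss of stability is real and determine its worst-case cost. We prove an upper bound for (3) and its mixtures with the uniform distribution. We then construct smooth convex problems on which (3) attains the additional term in this bound, as does SGD-AIS when its uniform component is small. On these problems the training error is small and uniform SGD generalizes, so the overfitting is caused by the sampler.

We also show that the cost can be avoided. Our method, SGD-DIS, multiplies the importance weight by an independent uniform random number. This allows two runs to be coupled so that their indices differ only on steps whose weights are small. The method generalizes like uniform SGD once its uniform component has mass of order $\eta L$, and this threshold is sharp up to a constant.

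### A. Related Works

Fixed importance distributions are studied in [11], [15], and adaptive ones in [3], [6], [9], [13]. These analyses concern variance or optimization error. Needell, Srebro and Ward [11] observed that reweighting can inflate smoothness constants, and they mixed in the uniform distribution to control this. For (3), the inflation does not harm the usual training bounds, because the second moment of $\mathbf g_k$ never exceeds its value under uniform sampling.

PAC-Bayes generalization bounds for adaptive samplers appear in [10], [16], [17]. They grow with the divergence between the law of the index sequence and the uniform law. That divergence is of order $T$ for a sampler that stays a constant distance from uniform, so the bounds do not vanish for $T\ge n$. Our bounds have no such term.

For nonsmooth convex losses, the stability of SGD has an additional term $\eta\sqrt T$ [2], and gradient methods can overfit [1], [7], [12], [14]. Our construction borrows the codeword penalty of Feldman [4] and the idea of recording the sample in the iterate [7], [12]. Those constructions rely on nonsmoothness, whereas we work in the smooth regime, where uniform SGD provably generalizes. Our new ingredient is a smooth amplifier, a one-sided version of Nesterov's chain, which is driven by the importance weights. Our use of squared stability follows Lei and Ying [8]. Refreshing stored norms at uniformly random indices follows El Hanchi and Stephens [3].

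## II. Adaptive Importance Sampling

### A. Norm-Proportional Samplers

Given scores $\pi_i\ge0$ with mean $\bar\pi$ and a parameter $\alpha\in(0,1]$, put $\zeta=1-\alpha$ and

$$q_i=np_i=\alpha\,\pi_i/\bar\pi+\zeta.\tag{4}$$

If $\bar\pi=0$, put $q_i=1$. We consider two ways of running (2).

- The *fresh sampler* uses $\pi_i=\|\nabla f_i(\mathbf w_k)\|$. For $\alpha=1$ it is the *optimal sampler* (3).
- *SGD-AIS* [9], here with constant $\alpha$, starts from $\pi_i=1$ and sets $\pi_{i_k}=\|\nabla f_{i_k}(\mathbf w_k)\|$ after step $k$.

### B. SGD-DIS

Algorithm 1 is SGD with dithered importance sampling. We write $\operatorname{clip}(\mathbf a,r)$ for the projection of $\mathbf a$ onto the ball of radius $r$ about the origin.

> **Algorithm 1** SGD-DIS
>
> **Input:** $\mathbf w_1$, stepsize $\eta$, and $\alpha\in[1/2,1)$.
>
> **Initialize:** $\pi_i=\|\nabla f_i(\mathbf w_1)\|$ for all $i$.
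>
> **For** $k=1,2,\dots$:
>
> 1. Define $q_i$ by (4). Write $r_i=4\bar\pi q_i$, $\mathbf a_i=\nabla f_i(\mathbf w_k)$ and $\mathbf b_i=\operatorname{clip}(\mathbf a_i,r_i)$.
> 2. Draw independently $i_k\sim\boldsymbol q/n$, a uniform index $j_k$, and $\xi_k$ uniform on $[0,2]$.
> 3. Set $\mathbf g_k=\xi_k\mathbf b_{i_k}/q_{i_k}+(\mathbf a_{j_k}-\mathbf b_{j_k})$.
> 4. Set $\pi_{j_k}=\|\mathbf a_{j_k}\|$ and $\mathbf w_{k+1}=\mathbf w_k-\eta\mathbf g_k$.

Clipping protects against outdated scores, and the second term of $\mathbf g_k$ restores unbiasedness. After the initial pass, each step evaluates two component gradients. With the binary tree of [9], sampling takes $O(\log n)$ time per step and $O(n)$ memory. The sampling rule uses no Lipschitz constants.

## III. Generalization Analysis

We normalize the Lipschitz constant and the initial distance to one.

**Assumption 1.** *Every $f(\cdot\,;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$ and has an $L$-Lipschitz gradient.*

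**Assumption 2.** *$R$ attains its minimum $R^*$ at a point $\mathbf w^*$ with $\|\mathbf w_1-\mathbf w^*\|\le1$.*

Let $\bar{\mathbf w}=\frac1T\sum_{k=1}^T\mathbf w_k$, and define

$$\mathcal U=\frac1{\eta T}+\eta+\frac{\eta T}{n},\qquad \mathcal P=\min\left\{\sqrt{\eta^3LT},\ \eta^3L^2T\right\}.$$

For $\eta\le2/L$, uniform SGD satisfies $\mathbb ER(\bar{\mathbf w})-R^*\le2\,\mathcal U$ [5]. This is $O(n^{-1/2})$ for $T=n$ and $\eta=n^{-1/2}$.

The letters $C,c$ denote positive absolute constants. All proofs are in the supplementary materials.

### A. Upper Bound on the Risk

**Theorem 1.** *Under Assumptions 1–2, for every $\alpha\in(0,1]$ and $\eta>0$, the fresh sampler satisfies*

$$\mathbb ER(\bar{\mathbf w})-R^*\le C(\mathcal U+\mathcal P).$$

For $L=O(1)$, the optimal sampler therefore attains the rate $n^{-1/2}$ in $n$ steps. The additional term grows with $L$, and it cannot be removed.

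### B. Lower Bound on the Risk

**Theorem 2.** *There are absolute constants $C_0,n_0,c$ with the following property. Let $T\ge n\ge n_0$ and $C_0(\log T)/T\le\eta L\le1$, and put $\phi=\min\{1/2,\ T/(C_0n\log n)\}$. Consider any one of these methods:*

*(a) the fresh sampler with $\zeta\le\eta L/5$, which includes the optimal sampler;*

*(b) SGD-AIS with $\zeta\le\eta L/5$ and $T\ge C_0n$;*

*(c) SGD-DIS with $\zeta\le\eta L/10$.*

*There is a problem in dimension $O(n^3T)$ satisfying Assumptions 1–2, with $\mathbf w_1=\mathbf w^*$, on which $\mathbb EF(\bar{\mathbf w})\le R^*+32\eta$ and yet, with probability at least $0.9$,*

$$\min\{R(\bar{\mathbf w}),R(\mathbf w_T)\}-R^*\ge c\,\phi^3\,\mathcal P.$$

Thus the term $\mathcal P$ is tight up to a constant for $T\ge n\log n$, and up to $\log^3n$ for $T\ge n$. The lower restriction on $\eta L$ is harmless, since $\mathcal P\le\eta$ whenever $\eta L\le T^{-1/2}$.

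For example, take $L=\sqrt n$, $\eta=1/L$ and $T=\lceil C_0n\log n\rceil$. Uniform SGD has excess risk $O(n^{-1/2}\log n)$. The optimal sampler has excess risk $\Omega(1)$, although it starts at the population minimizer. The same is true of SGD-AIS with $\alpha=0.8$, the largest value used in the experiments of [9].

Tuning the stepsize does not close the gap.

**Corollary 1.** *Let $1\le L\le\sqrt n$. With $T=\lceil nL\rceil$ and $\eta=\sqrt n/T$, the optimal sampler has expected excess risk $O(n^{-1/2})$. Conversely, fix $K$ and let $n$ be large. If some $\eta>0$ and $T\ge n$ give it expected excess risk at most $K/\sqrt n$ on every problem satisfying Assumptions 1–2, then $T\ge c_K\,nL/\log^3n$.*

### C. Removing the Cost

**Theorem 3.** *Suppose that Assumptions 1–2 hold and $\zeta\ge C_1\eta L$, where $C_1$ is a large enough absolute constant. Then SGD-DIS satisfies*

$$\mathbb ER(\bar{\mathbf w})-R^*\le C\,\mathcal U.\tag{5}$$

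*Moreover, fix a dataset on which $F$ has a minimizer $\hat{\mathbf w}$, and let $\sigma_*=\frac1n\sum_i\|\nabla f_i(\hat{\mathbf w})\|$. Then*

$$\mathbb EF(\bar{\mathbf w})-F(\hat{\mathbf w})\le\frac{\|\mathbf w_1-\hat{\mathbf w}\|^2}{\eta T}+C\eta\sigma_*^2+\frac{C\eta Ln}{T}\big(F(\mathbf w_1)-F(\hat{\mathbf w})\big).\tag{6}$$

In (6), $\sigma_*^2$ is the variance of the optimal sampler at $\hat{\mathbf w}$, as in [3]. It can be smaller than the variance of uniform sampling by a factor of order $n$. Theorems 2(c) and 3 together show that the uniform mass needed to remove $\mathcal P$ from the risk of SGD-DIS is $\Theta(\eta L)$.

## IV. Conclusion

Minimizing the variance of stochastic gradients can slow down learning, even for smooth convex losses. We determined the worst-case cost for the optimal sampler and gave a low-cost adaptive method that avoids it.

The lower bound is a worst-case construction and does not say how often the effect arises in practice. We also leave open whether a large uniform component suffices without dithering. In that regime we have only Theorem 1 for fresh scores, and we prove no upper bound for unmodified SGD-AIS.

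## Supplementary Materials

### A. From Stability to Risk

Call a method *$\delta$-stable* if its runs on any two datasets differing in one example can be coupled so that $\mathbb E\|\mathbf w_k-\mathbf w_k'\|^2\le\delta^2$ for all $k\le T$.

**Lemma 1.** *Suppose that $\mathbf g_k$ is conditionally unbiased, $\|\mathbf g_k\|\le9$, and the method is $\delta$-stable. Then $\mathbb ER(\bar{\mathbf w})-R^*\le C\,\mathcal U+\min\{\delta,L\delta^2\}$.*

*Proof.* Expanding $\|\mathbf w_{k+1}-\mathbf w^*\|^2$, summing, and using convexity gives

$$\mathbb EF(\bar{\mathbf w})-R^*\le\frac{\|\mathbf w_1-\mathbf w^*\|^2}{2\eta T}+\frac\eta2\max_k\mathbb E\|\mathbf g_k\|^2\le C\,\mathcal U.\tag{7}$$

Let $\bar{\mathbf w}^{(i)}$ be the output when $z_i$ is replaced by an independent copy. Then $\mathbb ER(\bar{\mathbf w})=\frac1n\sum_i\mathbb Ef(\bar{\mathbf w}^{(i)};z_i)\le\mathbb EF(\bar{\mathbf w})+\delta$. This proves the first bound.

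For the second, let

$$B(\mathbf w;z)=f(\mathbf w;z)-f(\mathbf w^*;z)-\langle\nabla f(\mathbf w^*;z),\mathbf w-\mathbf w^*\rangle.$$

Its mean over $z$ is $R(\mathbf w)-R^*$. It is nonnegative and $L$-smooth, so $\|\nabla B\|^2\le2LB$, and hence $B(\mathbf w';z)\le2B(\mathbf w;z)+L\|\mathbf w-\mathbf w'\|^2$. The same replacement argument gives

$$\mathbb ER(\bar{\mathbf w})-R^*\le2\,\mathbb E\big[F(\bar{\mathbf w})-F(\mathbf w^*)-\langle\nabla F(\mathbf w^*),\bar{\mathbf w}-\mathbf w^*\rangle\big]+L\delta^2.$$

Put $r^2=\max_{k\le T}\mathbb E\|\mathbf w_k-\mathbf w^*\|^2$. Since $\mathbb E\|\nabla F(\mathbf w^*)\|^2\le1/n$, the inner product contributes at most $2r/\sqrt n$. Monotonicity of $\nabla F$ gives $r^2\le1+81\eta^2T+2\eta Tr/\sqrt n$. Therefore

$$r/\sqrt n\le n^{-1/2}+9\eta\sqrt{T/n}+2\eta T/n\le C\,\mathcal U.\qquad\blacksquare$$

In the stability proofs, assume by symmetry that the datasets differ in example $n$. Let $\mathbf a_i,\mathbf a_i'$ be the component gradients of the two runs at step $k$, and put $D_k=\frac1n\sum_{i<n}\|\mathbf a_i-\mathbf a_i'\|^2$.

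**Lemma 2.** *Suppose that two unbiased runs are coupled step by step and that, for some $\Xi\ge0$ and all $K<T$,*

$$\sum_{k\le K}\mathbb E\big[\eta^2\|\mathbf g_k-\mathbf g_k'\|^2-2\eta D_k/L\big]\le\Xi.$$

*Then $\delta:=\max_{k\le T}(\mathbb E\|\mathbf w_k-\mathbf w_k'\|^2)^{1/2}\le4\eta T/n+\sqrt\Xi$.*

*Proof.* Let $\mathbf d_k=\mathbf w_k-\mathbf w'_k$. Cocoercivity of the first $n-1$ gradients gives

$$\Big\langle\mathbf d_k,\frac1n\sum_i(\mathbf a_i-\mathbf a_i')\Big\rangle\ge D_k/L-2\|\mathbf d_k\|/n.$$

Expanding $\|\mathbf d_{k+1}\|^2$ and summing yields $\delta^2\le\Xi+4\eta T\delta/n$. ∎

### B. Proof of Theorem 1

Fix a step. Let $\mu\ge\mu'$ be the mean gradient norms of the two runs, exchanging their names if necessary. Put

$$\Delta=\frac1n\sum_i\|\mathbf a_i-\mathbf a_i'\|\le\sqrt{D_k}+2/n.$$

If $\mu=0$, both steps vanish, so assume $\mu>0$. Let $\mathbf g(i)=\mathbf a_i/(np_i)$, with $\mathbf g(i)=0$ when $\mathbf a_i=0$. Its norm is a weighted harmonic mean of $\mu$ and $\|\mathbf a_i\|$. Hence $\|\mathbf g(i)\|$ and $\|\mathbf g'(i)\|$ are at most $\min\{1,\mu/\alpha\}$. Also,

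$$\|\boldsymbol p-\boldsymbol p'\|_1\le\alpha\,\frac{\Delta+(\mu-\mu')}{\mu}\le\frac{2\alpha\Delta}{\mu}.$$

Couple the two indices maximally. They differ with probability at most $\alpha\Delta/\mu$, which contributes at most $2\Delta$ to the conditional mean of $\|\mathbf g_k-\mathbf g_k'\|$. Equal indices contribute

$$\sum_i\min\{p_i,p_i'\}\|\mathbf g(i)-\mathbf g'(i)\|\le\sum_i\|p_i\mathbf g(i)-p_i'\mathbf g'(i)\|+\frac\mu\alpha\|\boldsymbol p-\boldsymbol p'\|_1\le3\Delta.$$

Since $\|\mathbf g_k-\mathbf g_k'\|\le2$, its conditional second moment is at most $10\Delta$.

Now $10\eta^2\sqrt{D_k}-2\eta D_k/L\le13\eta^3L$, so Lemma 2 applies with $\Xi=13\eta^3LT+20\eta^2T/n$. Thus $\delta\le C(\mathcal U+\sqrt{\eta^3LT})$. If $\sqrt{\eta^3LT}\le\mathcal U$, then $\delta\le C\,\mathcal U$. Otherwise $\min\{\delta,L\delta^2\}\le C\mathcal P$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

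The problem has two kinds of examples. *Labels* record the sample in the iterate. *Workers* have small gradients, and hence large importance weights. They turn the record into a tiny multiple of a codeword and then amplify it. The codeword is penalized by unseen labels but by no training label.

If $\tilde f$ is $1$-Lipschitz and $\beta$-smooth with $\beta=\eta L$, then $f(\mathbf w)=\eta\tilde f(\mathbf w/\eta)$ is $1$-Lipschitz and $L$-smooth. A run on $f$ is $\eta$ times a run on $\tilde f$ with stepsize one. We may therefore take $\eta=1$ and prove a lower bound of order $\phi^3\min\{\sqrt{\beta T},\beta^2T\}$.

Throughout, $n$ is large and $o(1)$ refers to $n\to\infty$. In cases (a) and (b), put $\xi_k=1$.

*1) The instance.* For a convex Lipschitz function $h$, let

$$[h]_b(\mathbf w)=\min_{\mathbf v}\Big\{h(\mathbf v)+\frac b2\|\mathbf v-\mathbf w\|^2\Big\}$$

be its Moreau envelope. We use three standard facts.

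- The envelope is convex and $b$-smooth, and keeps the Lipschitz bound of $h$. Its gradient $\mathbf g$ at $\mathbf w$ lies in $\partial h(\mathbf w-\mathbf g/b)$.
- If $h\ge0$, the envelope is nonnegative, and it vanishes together with its gradient wherever $h=0$.
- If $h\ge0$ is $1$-Lipschitz, then $[h]_b\ge\frac12\min\{h,bh^2\}$.

Set

$$\rho=10^{-4}\phi,\quad\varepsilon=\beta\rho,\quad\beta'=0.42\beta,\quad J=\lfloor10^{-6}\beta T\rfloor,\quad\tau=T^{-3},\quad\gamma=T^{-10},\quad\kappa=T^{-15}.$$

Then $\beta,\rho\ge1/T$ and $\varepsilon\ge T^{-2}$. Draw a threshold $\Theta$ uniformly from $[\phi T/10,\phi T/5]$. We fix its value at the end.

Let $\mathcal Z=\{\pm\mathbf e_1,\dots,\pm\mathbf e_{n^3}\}$ and $m=24n^3$. For each $A\subseteq\mathcal Z$, choose a unit vector $\mathbf u_A\in\{0,m^{-1/2}\}^{2m}$ so that distinct vectors have inner product at most $3/4$. Such vectors exist: if each picks one coordinate at random from each of $m$ pairs, Hoeffding's inequality bounds the failure probability by $2^{4n^3}e^{-m/8}<1$. The vectors $\mathbf v_A=\mathbf u_A-\frac3{4\sqrt m}\mathbf 1$ satisfy

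$$\|\mathbf v_A\|\le1,\qquad\langle\mathbf v_A,\mathbf u_A\rangle=\tfrac14,\qquad\langle\mathbf v_A,\mathbf u_{A'}\rangle\le0\quad(A'\ne A).\tag{8}$$

The variable is $\mathbf w=(s,\mathbf x,\mathbf y_0,\dots,\mathbf y_J)$, with $s\in\mathbb R$, $\mathbf x\in\mathbb R^{n^3}$ and $\mathbf y_j\in\mathbb R^{2m}$. The run starts at zero. Put $\tilde{\mathbf y}=(J+1)^{-1/2}\sum_j\mathbf y_j$ and $(M\mathbf y)_j=\frac12\mathbf y_{j-1}-\mathbf y_j$ for $1\le j\le J$. Then $\|M\|\le3/2$.

Define a penalty $K_z$ and a decoder $H$ by

$$K_z(\mathbf w)=\max\Big\{0,\max_{A\not\ni z}\langle\mathbf v_A,\tilde{\mathbf y}\rangle\Big\},\qquad H=\max\Big\{0,\max_A\ell_A\Big\},$$

$$\ell_A(\mathbf w)=\gamma\Big(\sum_{z\in A}(\langle z,\mathbf x\rangle-\tau)-\Theta\Big)-\kappa\langle\mathbf u_A,\mathbf y_0\rangle.$$

Their Lipschitz constants are at most $1$ and $T^{-8}$, respectively.

The amplifier is $\Psi(\mathbf y)=[h]_{\beta'}(M\mathbf y)$, where $h(\mathbf e)=\beta'\rho\|\mathbf e_+\|$ and the positive part is coordinatewise. It is $0.945\beta$-smooth and $0.63\varepsilon$-Lipschitz, with

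$$\nabla\Psi(\mathbf y)=\beta'\min\{1,\rho/\|(M\mathbf y)_+\|\}\,M^\top(M\mathbf y)_+.$$

With probability $\phi$, an example is a uniformly random label $z\in\mathcal Z$. Otherwise it is a worker with a uniformly random sign. The losses are

$$f(\mathbf w;z)=-\tfrac12\langle z,\mathbf x\rangle+\tfrac12[K_z]_\beta(\mathbf w),\qquad f(\mathbf w;\pm)=\pm\varepsilon s+\Psi(\mathbf y)+[H]_{\beta/20}(\mathbf w).$$

They are convex and $\beta$-smooth. At every point, label gradients have norm in $[1/2,1]$ and worker gradients have norm in $[\varepsilon,2\varepsilon]$. The linear terms have mean zero, and the other terms are nonnegative and vanish at zero. Hence $R\ge R(0)=0$.

In SGD-DIS, $r_i\ge2\pi_i\ge\|\mathbf a_i\|$, so clipping never acts. In all three cases, therefore, $\mathbf g_k=\xi_k\nabla f_{i_k}(\mathbf w_k)/q_{i_k}$. Below, "drawn" refers to $i_k$.

*2) Sampling probabilities.* Since $\alpha\ge0.8$ and $\bar\pi\le1$, labels have $q_i\ge0.4$ and workers have $q_i\ge\varepsilon/2$. Thus $\|\mathbf g_k\|\le8$ and $\|\mathbf w_k\|\le8T$. The claim about $\mathbb EF(\bar{\mathbf w})$ follows from (7).

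With probability $1-o(1)$, the sample contains $n_\ell\in[0.99\phi n,1.01\phi n]$ labels, all on distinct axes. Fix such a sample, and let $A^*$ be its set of labels. Then $\bar\pi\ge0.49\phi$, so labels have $q_i\le3/\phi$.

Call an index *pending* if it has not been drawn and either it is a label or we are in case (b). Pending scores lie in $[1/2,1]$, and the other scores sum to at most $1.1\phi n$. With $N$ indices pending, one of them is drawn with probability at least $0.4N/(N+1.1\phi n)$. If $N_0$ indices are pending initially, the expected time until none remain is at most

$$2.5N_0+3\phi n(1+\log n)\le T/1000$$

for large $C_0$. By Markov's inequality, none remain after $T/8$ steps with probability at least $0.99$. From then on $\bar\pi\le1.1\phi$, and every worker has

$$\beta/20000\le q_i\le\zeta+\beta/1000.\tag{9}$$

In particular, each later step draws a worker with conditional probability at least $2\cdot10^{-5}\beta$. Except with probability $o(1)$, at least $J+1$ worker steps then occur between times $T/2$ and $3T/4$.

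Finally, with probability $1-o(1)$, all $\xi_k\ge T^{-2}$. The first draw of a label $z$ then increases $\langle z,\mathbf x\rangle$ by at least $T^{-2}\phi/6\ge3\tau$.

*3) Starting the decoder.* Put $\chi(\mathbf x)=\sum_{z\in\mathcal Z}(\langle z,\mathbf x\rangle-\tau)_+$. When $\mathbf y=0$, we have $H=\gamma(\chi(\mathbf x)-\Theta)_+$.

Consider an auxiliary run with the decoder removed. It does not depend on $\Theta$, and it keeps $\mathbf y=0$. It can be coupled to agree with the true run up to and including the first iterate $k_0$ with $\chi(\mathbf x_{k_0})>\Theta$.

In the auxiliary run, $\chi(\mathbf x_k)$ is nondecreasing and lies within $n\tau$ of $\|\mathbf x_k\|_1$. The increments of $\|\mathbf x_k\|_1$ lie in $[0,2.5]$ and have conditional mean $n_\ell/(2n)$. Chebyshev's inequality at times $\lceil T/8\rceil+1$ and $\lfloor T/2\rfloor$ gives $T/8+1<k_0\le T/2$ with probability $1-o(1)$. Moreover, the probability over $\Theta$ that some $\chi(\mathbf x_k)$ lies in $(\Theta,\Theta+\tau]$ is at most $10\tau/\phi=o(1)$.

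Assume all the good events above. Let $k_1\ge k_0$ be the first worker step from $k_0$ onward. Only labels are drawn in between, so $\mathbf y=0$ and $H\ge\gamma\tau$ at $\mathbf w_{k_1}$.

*4) Decoding the sample.* Worker steps have $\xi_k/q_{i_k}\le4T^2$. The total movement caused by the decoder during the run is therefore at most $4T^{-5}$. Its gradient at $\mathbf w_k$ is a subgradient of $H$ at a point $\check{\mathbf w}$ within $20T^{-7}$ of $\mathbf w_k$.

For $k\ge k_0$, this point has $\langle z,\check{\mathbf x}\rangle\ge2\tau$ for $z\in A^*$, and $\langle z,\check{\mathbf x}\rangle\le\tau/2$ for all other $z$. Thus, for $A\ne A^*$,

$$\ell_{A^*}(\check{\mathbf w})-\ell_A(\check{\mathbf w})\ge\gamma\tau/2-18\kappa T>0.$$

Hence the decoder's gradient is $\theta_k\nabla\ell_{A^*}$ for some $\theta_k\in[0,1]$.

At time $k_1$, we have $H(\check{\mathbf w})\ge\gamma\tau-20T^{-15}>0$, so $\theta_{k_1}=1$. That step sets $\mathbf y_0=h_0\mathbf u_{A^*}$ with $h_0\ge T^{-17}$.

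*5) Amplification.* We claim that at all times $\mathbf y_j=t_j\mathbf u_{A^*}$ for scalars $t_j$ with $\sum_jt_j\ge0$. At such a point, (8) gives $K_z=0$ for every $z\in A^*$, so label steps leave $\mathbf y$ unchanged. Since $\mathbf u_{A^*}\ge0$, a worker step from time $k_1$ onward acts on $\mathbf t=(t_0,\dots,t_J)$ by

$$\mathbf t\leftarrow\mathbf t-\lambda M^\top V+\omega\mathbf e_0,\qquad V=(M\mathbf t)_+,\qquad\lambda=\Lambda\min\{1,\rho/\|V\|\}.\tag{10}$$

Here $\Lambda=\xi_k\beta'/q_{i_k}\le16800$ by (9). The decoder contributions $\omega\ge0$ sum to at most $4T^{-5}\le\rho$. Because $M\mathbf 1=-\frac12\mathbf 1$, the step increases $\sum_jt_j$ by

$$\tfrac12\lambda\|V\|_1+\omega\ge0.\tag{11}$$

This proves the claim by induction.

Next we show that $\|V\|\le10^5\rho$ throughout. Apart from $\omega\mathbf e_0$, (10) is a gradient step on the $\frac94$-smooth function $\frac12\|(M\mathbf t)_+\|^2$. If $\lambda\le8/9$, this step does not increase $\|V\|$. Otherwise, $\lambda\|V\|\le\Lambda\rho$ shows that the new norm is at most $(\frac98+\frac94)\Lambda\rho$. The decoder adds at most $\rho$ in total, which gives the bound.

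Number the worker steps after $k_1$ by $l=1,\dots,J$. Let $h_l$ be the value of $t_l$ just after step $l$. By (10) and induction, at that moment $t_j=0$ for all $j>l$, and

$$h_l=\tfrac12\lambda_lh_{l-1}.$$

Since $h_0\ge T^{-17}$ and $h_J\le8T$, it follows that

$$\sum_{l=1}^J\log(\lambda_l/2)\le19\log T.\tag{12}$$

In cases (a) and (b), (9) gives $\Lambda_l/2\ge1.04$. In case (c), it gives $\Lambda_l/2\ge2\xi_l$. The dithers at successive worker steps are independent and uniform, and $\mathbb E\log(2\xi_l)=\log4-1>0.38$. In every case, with probability $1-o(1)$, we have $\sum_l\log(\Lambda_l/2)\ge J/30$, and at most $J/800$ of the $\xi_l$ are below $10^{-3}$.

Call step $l$ *saturated* if $\|V\|\ge\rho$ at that step, and let $N_s$ be the number of saturated steps. Unsaturated steps have $\lambda_l=\Lambda_l$, and saturated steps have $\lambda_l\ge10^{-5}\Lambda_l$. By (12),

$$J/30-12N_s\le19\log T.$$

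For large $C_0$, this gives $N_s\ge J/400$. By (11), each saturated step increases $\sum_jt_j$ by at least $\Lambda_l\rho/2\ge\xi_l\rho$. Hence $\sum_jt_j\ge cJ\rho$ after time $3T/4$.

*6) The risk.* The sum $\sum_j t_j$ is nonnegative at all earlier times. So both $\mathbf w_T$ and $\bar{\mathbf w}$ have $\tilde{\mathbf y}=\sigma\mathbf u_{A^*}$ for some $\sigma\ge c\phi\sqrt{\beta T}$.

A new example is a label outside $A^*$ with probability at least $\phi/2$. For such a label, $K_z\ge\sigma/4$ by (8). Consequently, at both points,

$$R\ge\frac\phi8\min\Big\{\frac\sigma4,\frac{\beta\sigma^2}{16}\Big\}\ge c\,\phi^3\min\{\sqrt{\beta T},\beta^2T\}.$$

The good events have joint probability at least $0.99-o(1)$, averaged over $\Theta$. Some fixed $\Theta$ therefore gives probability at least $0.9$. ∎

### D. Proof of Corollary 1

The upper bound follows by substitution in Theorem 1.

For the converse, we may assume $T\le n^2$. Suppose first that $\eta>1/L$. Theorem 2, applied with smoothness $1/\eta$, gives expected excess risk at least $c\phi^3\eta\sqrt T\ge c/\log^3n$. This exceeds $K/\sqrt n$ for large $n$, so $\eta\le1/L$.

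Now let every example have the scalar loss $[a|w-1|]_L$, where $a=\min\{1,1/(4\eta T)\}$ and $w_1=0$. All iterates are at most $1/4$, so the excess risk is at least $3a/4-a^2/(2L)\ge a/4$. Hence $\eta T\ge\sqrt n/(16K)$.

Theorem 2 therefore applies, and it yields

$$\phi^3\min\left\{\frac{n^{3/4}\sqrt L}{T},\ \frac{n^{3/2}L^2}{T^2}\right\}\le\frac{C_K}{\sqrt n}.$$

Since $n^{5/4}\sqrt L\ge nL$ and $\phi\ge c/\log n$, we obtain $T\ge c_KnL/\log^3n$. ∎

### E. Proof of Theorem 3

The estimator is unbiased. Also $\|\mathbf b_i\|/q_i\le4\bar\pi\le4$, so $\|\mathbf g_k\|\le9$.

*1) Coupling.* Give both runs the same $j_k$. To generate $(i_k,\xi_k)$, draw a uniform point $(i,h)$ from the region $\{(i,h):0\le h\le q_i\}$, which has measure $n$, and put $\xi_k=2(1-h/q_i)$. The first term of $\mathbf g_k$ is then

$$X(i,h)=2(1-h/q_i)_+\,\mathbf b_i/q_i,$$

and $X$ vanishes outside the region.

Couple the two uniform points maximally. When they differ, each lies outside the other run's region. The first terms of $\mathbf g_k$ and $\mathbf g_k'$ thus have conditional mean squared difference at most

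$$\frac2n\sum_i\int_0^\infty\|X(i,h)-X'(i,h)\|^2\,dh.\tag{13}$$

The term $i=n$ is $O(1/n)$, because $\int\|X(n,h)\|^2dh=\frac43\|\mathbf b_n\|^2/q_n\le\frac{16}3$, and likewise for $X'$.

For $i<n$, put

$$Q_i=\max\{q_i,q_i'\}\ge\zeta,\qquad\Gamma=4\max\{\bar\pi,\bar\pi'\},\qquad\nu=|\bar\pi-\bar\pi'|.$$

The factors $(1-h/q_i)_+$ and $(1-h/q'_i)_+$ differ by at most $|q_i-q_i'|/Q_i$. The integrand in (13) is supported on $[0,Q_i]$, where

$$\|X-X'\|\le\frac2{Q_i}\big(\|\mathbf b_i-\mathbf b_i'\|+2\Gamma|q_i-q_i'|\big).$$

From $r_i=4\bar\pi q_i=4(\alpha\pi_i+\zeta\bar\pi)$ we obtain

$$\begin{aligned}\|\mathbf b_i-\mathbf b_i'\|&\le\|\mathbf a_i-\mathbf a_i'\|+|r_i-r_i'|,\\ \Gamma|q_i-q_i'|&\le|r_i-r_i'|+4Q_i\nu,\\ |r_i-r_i'|&\le4|\pi_i-\pi_i'|+4Q_i\nu.\end{aligned}$$

So the $i$-th integral is at most

$$\frac4{Q_i}\big(\|\mathbf a_i-\mathbf a_i'\|+12|\pi_i-\pi_i'|+20Q_i\nu\big)^2.$$

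Let $W_k=\frac1n\sum_{i<n}(\pi_i-\pi_i')^2$. Since $\frac1n\sum_iQ_i\le2$ and $\nu^2\le2W_k+2/n^2$, expression (13) is at most $C((D_k+W_k)/\zeta+1/n)$. The bounds on $\|\mathbf b_i-\mathbf b_i'\|$, with $|r_i-r_i'|\le4|\pi_i-\pi_i'|+4\nu$, give the same estimate for the second terms $\mathbf a_{j_k}-\mathbf b_{j_k}$. Therefore

$$\mathbb E\|\mathbf g_k-\mathbf g_k'\|^2\le C\left(\frac{\mathbb ED_k+\mathbb EW_k}{\zeta}+\frac1n\right).\tag{14}$$

*2) Population risk.* Both runs refresh the same uniformly chosen entry. Thus $W_1=0$ and

$$\mathbb EW_{k+1}\le(1-1/n)\,\mathbb EW_k+\mathbb ED_k/n.\tag{15}$$

Summing gives $\sum_{k\le K}\mathbb EW_k\le\sum_{k\le K}\mathbb ED_k$.

For $\zeta\ge C_1\eta L$, the terms $-2\eta D_k/L$ in Lemma 2 absorb the first part of (14). We may then take $\Xi=C\eta^2T/n$, which gives $\delta\le C\eta(T/n+\sqrt{T/n})\le C\,\mathcal U$. Lemma 1 proves (5).

*3) Training error.* Put $e_k=\mathbb EF(\mathbf w_k)-F(\hat{\mathbf w})$ and

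$$\hat D_k=\frac1n\sum_i\|\mathbf a_i-\nabla f_i(\hat{\mathbf w})\|^2,\qquad\hat W_k=\frac1n\sum_i\big(\pi_i-\|\nabla f_i(\hat{\mathbf w})\|\big)^2.$$

Smoothness and convexity give $\mathbb E\hat D_k\le2Le_k$. The recursion (15) also holds for $\hat W_k$ and $\hat D_k$, and $\hat W_1\le\hat D_1$. Hence $\sum_k\mathbb E\hat W_k\le2Lne_1+2L\sum_ke_k$.

Since $\bar\pi\le\sigma_*+\hat W_k^{1/2}$ and $\|\mathbf a_i-\mathbf b_i\|\le(\|\mathbf a_i\|-\pi_i)_+$, we have $\mathbb E\|\mathbf g_k\|^2\le C(\sigma_*^2+\mathbb E\hat D_k+\mathbb E\hat W_k)$. Expanding $\|\mathbf w_{k+1}-\hat{\mathbf w}\|^2$ and summing gives

$$2\eta\sum_{k\le T}e_k\le\|\mathbf w_1-\hat{\mathbf w}\|^2+C\eta^2\Big(T\sigma_*^2+Lne_1+L\sum_{k\le T}e_k\Big).$$

For large $C_1$ we have $C\eta L\le1$, so the last term can be moved to the left. Convexity of $F$ then gives (6). ∎
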